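\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\rr}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\NO}{\mathcal{NO}}
\newcommand{\Lfix}{\Lambda_{\mathrm{fix}}}
\newcommand{\Lad}{\Lambda_{\mathrm{ad}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\paragraph{\textit{#1}}}

\title{Target-Adapted Routing Beats Every Fixed Router\\ in Mixtures of Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

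\begin{document}
\maketitle

\begin{abstract}
A mixture of neural operators sends each input function to the nearest of $\Lambda$ centers and evaluates the expert stored there. In the approximation theorem of Kratsios, Furuya, Lara, Lassas, and de Hoop, the centers cover the input set and do not depend on the target. We determine how far this approach can go and show that it is not optimal. For Lipschitz operators on a Sobolev ball $K$, the best target-independent router uses $\cN(K,\eps)^{1+o(1)}$ experts, where $\cN$ is the covering number, for all expert sizes from polynomial to subexponential. Our main theorem shows that, when the outputs are smoother than the inputs, centers adapted to the target break this barrier: $\cN(K,\eps)^{1-c}$ \emph{constant} experts suffice. With that many experts, every fixed router needs an exponentially large active expert. For Lipschitz functionals we identify both optimal counts, including the leading constant in the exponent. They are the covering number at radius $\sqrt2\,\eps$ for fixed routers and the packing number at distance $2\eps$ for adapted ones. On a suitable closed subset of $K$, along a sequence of accuracies, the first count is exponential in a power of $1/\eps$ and the second is quasi-polynomial.
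\end{abstract}

\section{Introduction}

Neural operators (NOs) approximate maps between function spaces and are widely used as surrogates for differential equations \cite{chen,lu,kovachki}. For targets known only to be Lipschitz, a standard NO must be exponentially large in a power of $1/\eps$ \cite{lanthaler,ls}. Kratsios, Furuya, Lara, Lassas, and de Hoop \cite{source} showed that a single query need not touch most of this memory. Their \emph{mixture of neural operators} (MoNO) covers the input set by small balls, stores one expert of polynomial size per ball, and evaluates the expert with the nearest center.

That construction uses the same router for every target with a given modulus of continuity and output radius. Practical mixtures usually fit the router to the task \cite{shazeer,fedus}, as do the Burgers experiments of \cite{source}, although fixed hash routers are also used \cite{roller}. Fitting the router is natural when the target has a few distinct regimes. It is far less clear that it helps in the worst case over all Lipschitz operators, since such a target can vary at the maximal rate everywhere.

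We show that it does help. We first find the optimal number of experts for target-independent routers, allowing arbitrary partitions of the input set and experts of any subexponential size. We then save a fixed power of that number with nearest-center routing and constant experts, by placing the centers according to the target.

\paragraph{Earlier lower bounds and routing theory.}
Lanthaler \cite{lanthaler} proved that encoding the Lipschitz functionals on $K$ to accuracy $\eps$ takes at least $\cN(K,6\eps)$ bits. Parameter-count bounds for ReLU models appear in \cite{ls,liushen}. Entropy bounds of this type give the order of $\log\Lambda$ for small experts, but they apply equally to all models and cannot distinguish one router from another. Baykal et al.\ \cite{baykal} approximate Lipschitz functions with fixed locality-sensitive routers, and Dikkala et al.\ \cite{dikkala} study the benefit of learned routing on clustered data. Recent work \cite{he,nguyen} treats statistical estimation in sparse mixtures. We know of no earlier separation between adapted and arbitrary fixed routers on a full Lipschitz class. The geometric ideas that we borrow are credited in Section~\ref{s:discussion}.

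\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.5em]
\item We prove a lower bound for every fixed router on every closed subset of a Sobolev ball. On the full ball it is sharp in the leading constant of $\log\Lambda$: subexponential experts do no better than a lookup table.
\item For smoothing operators, we construct adapted routers that beat this bound with constant experts. At equal expert count, adaptation lowers the active size from exponential to polynomial.
\item For functionals, we determine the optimal count for both kinds of router and show that their gap can be superpolynomial.
\item We prove a geometric lemma of separate interest. Two subsets of a high-dimensional sphere that are each nearly as hard to cover as the whole sphere contain a well-correlated pair of points, even if both sets are finite.
\end{enumerate}

\paragraph{Perspective.}
The fixed-router count corresponds to Blichfeldt's classical upper bound for sphere packings \cite{blichfeldt}, whereas the information in a Lipschitz target is governed by the packing number itself. Blichfeldt's bound is exponentially wasteful in high dimension \cite{kl}. A fixed router with small experts must pay for this waste, and an adapted router recovers part of it for operators and all of it for functionals.

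\paragraph{Organization.}
Section~\ref{s:setup} defines the model and Section~\ref{s:main} states the results. Section~\ref{s:example} gives the example with a superpolynomial gap. Section~\ref{s:discussion} outlines the arguments and their limits. The proofs are in the appendices.

\section{Problem Setup and Architectures}\label{s:setup}

Let $D_i=[0,1]^{d_i}$ for $i=1,2$. Norms of functions are $L^2$ norms and logarithms are natural. The covering number $\cN(S,r)$ is the least number of closed balls of radius $r$ that cover $S$. The packing number $\cM(S,\Delta)$ is the largest size of a \emph{$\Delta$-separated} subset of $S$, meaning one whose pairwise distances exceed $\Delta$. The letter $C$ denotes constants that may depend on the sets $K$ and $Y$ below.

\subsection{Sobolev Approximation Sets}

As in \cite{source}, we assume $\alpha=s_1/d_1>1$ and $\beta=s_2/d_2>1$. Inputs lie in a ball $K$ of $H^{s_1}(D_1)$ and outputs in a ball $Y$ of $H^{s_2}(D_2)$. We use only that these are ellipsoids,
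\[
K=\Bigl\{\sum_j u_j\varphi_j:\ \sum_j (u_j/a_j)^2\le1\Bigr\},\qquad
Y=\Bigl\{\sum_j y_j\psi_j:\ \sum_j (y_j/a'_j)^2\le1\Bigr\},
\]
with orthonormal bases $(\varphi_j)$ and $(\psi_j)$, with $\psi_1\equiv1$, and with nonincreasing semi-axes $a_j\sim Aj^{-\alpha}$ and $a_j'\asymp j^{-\beta}$. By Weyl's law \cite{bs}, this holds for the usual Sobolev norms of integer order. It also holds for periodic Sobolev norms of any order. The entropy of such an ellipsoid is known precisely (\cite{lp}; see also \cite[Section 3.2]{ab}):
\begin{equation}\label{eq:entropy}
\log\cN(K,r)\sim\alpha\,n_r\quad(r\to0),\qquad\text{where } n_r=(A/r)^{1/\alpha}.
\end{equation}
Likewise $\log\cN(Y,r)\le Cr^{-1/\beta}$.

For a closed set $S\subseteq K$, let $\cG(S)$ be the class of $1$-Lipschitz maps $S\to Y$. Kirszbraun's theorem, followed by projection onto $Y$, extends each of them to a $1$-Lipschitz map $L^2(D_1)\to Y$. Hence they are admissible targets in \cite{source}, and we may evaluate them outside $S$. Let $\cG_q(S)$ be the subclass with values in $\operatorname{span}\{\psi_1,\dots,\psi_q\}$. The class $\cF(S)=\cG_1(S)$ consists of the $1$-Lipschitz \emph{functionals} $S\to[-a_1',a_1']$. We omit $S$ when $S=K$.

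\subsection{Neural Operator Models}

\begin{definition}[Experts of size $P$]
An expert is a neural operator of the form used in \cite{source}:
\begin{gather*}
u_1=K^{(0)}u+b^{(0)},\qquad u_{l+1}=\tanh\bigl(W^{(l)}u_l+b^{(l)}\bigr)\quad(1\le l\le L),\\
E(u)=K^{(L+1)}u_{L+1}+b^{(L+1)}.
\end{gather*}
Here $K^{(0)}u=\sum_{i,k\le N}C_{i,k}\ip{u}{\varphi_i}\psi_k$ has rank parameter $N$ and matrix coefficients $C_{i,k}$, and $K^{(L+1)}$ has the same form with $\psi_i$ in place of $\varphi_i$. The outer biases $b^{(0)},b^{(L+1)}$ are $\tanh$ or ReLU networks on $D_2$. We write $E\in\NO(P)$ if $E$ has at most $P$ parameters, each of absolute value at most $e^P$.
\end{definition}

Our lower bounds remain valid for any other orthonormal bases chosen independently of the target. A \emph{constant expert} of rank $N$ returns a fixed $y=\sum_{k\le N}y_k\psi_k$. It is obtained by taking $u_{L+1}\equiv\tanh1$ and output coefficients $C_{1,k}=y_k/\tanh 1$. It has $\mathcal O(N^2)$ parameters, of which $\mathcal O(N)$ are nonzero.

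\subsection{Fixed and Adapted Mixtures}

A \emph{router} is any map $\pi:S\to\{1,\dots,\Lambda\}$. With experts $E_1,\dots,E_\Lambda$ it realizes $u\mapsto E_{\pi(u)}(u)$, whose \emph{error} for a target $G$ is $\sup_{u\in S}\|G(u)-E_{\pi(u)}(u)\|$. A \emph{nearest-center router} selects the least index minimizing $\|u-c_i\|$, for given centers $c_i\in L^2(D_1)$. This is the routing rule of \cite{source}. The tree used there indexes the centers and does not affect the realization.

\begin{definition}[Optimal expert counts]
Let $\mathcal C$ be a class of targets, and let all experts belong to $\NO(P)$.
\begin{itemize}[leftmargin=1.5em]
\item $\Lfix(\mathcal C,\eps,P)$ is the least $\Lambda$ for which \emph{one} router, of any form, admits for every $G\in\mathcal C$ a choice of experts with error at most $\eps$.
\item $\Lad(\mathcal C,\eps,P)$ is the least $\Lambda$ for which every $G\in\mathcal C$ admits a \emph{nearest-center} router and experts with error at most $\eps$.
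\end{itemize}
\end{definition}

A budget $P=P(\eps)$ is \emph{admissible} if $P\ge\eps^{-p_0}$ and $\log P=o(n_\eps)$. The absolute constant $p_0$ is specified after Lemma~\ref{lem:realize}.

\section{Main Results}\label{s:main}

\paragraph{Theorem overview.}
Part (i) of the main theorem gives the limit of target-independent routing. Part (ii) passes that limit. Part (iii) bounds what any further improvement could achieve. All asymptotics are as $\eps\to0$.

\begin{theorem}[Adapted routing beats every fixed router]\label{thm:main}
There is an absolute constant $c_0>0$ such that the following hold for every admissible budget $P$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\log\Lfix(\cG,\eps,P)\sim\alpha\,n_\eps$.
\item Suppose $\beta>\alpha$. For all small $\eps$, every $G\in\cG$ is approximated with error at most $\eps$ by a nearest-center mixture of $\Lambda$ constant experts of rank $\mathcal O(\eps^{-1/\beta})$, where
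\[
\log\Lambda\le(\alpha-c_0)\,n_\eps .
\]
\item $\log\Lad(\cG,\eps,P)\ge(1-o(1))\log\cM(K,\sqrt2\,\eps)\ge\bigl(2^{-1/(2\alpha)}-o(1)\bigr)\alpha\,n_\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The centers in (ii) can be taken in the span of $\mathcal O(n_\eps)$ basis functions, so the saving persists when their coordinates are included in the stored size. They can alternatively be taken to be ReLU networks, as in \cite{source}.

\begin{corollary}[Exponential gap in active complexity]\label{cor:active}
Let $\beta>\alpha$ and allow at most $\exp((\alpha-c_0)n_\eps)$ experts. Adapted routing attains error $\eps$ on $\cG$ with $\mathcal O(\eps^{-d_2/s_2})$ nonzero parameters in the active expert. A fixed router that attains error $\eps$ on $\cG$ with experts in $\NO(P)$ must have $P\ge\exp(c\,\eps^{-d_1/s_1})$, for a constant $c>0$ and all small $\eps$.
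\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:main}(ii). For the second, fix $j$ with $\alpha(1+1/j)^{-5/(2\alpha)}>\alpha-c_0/2$. Proposition~\ref{prop:fixed} below with $q=j$, together with \eqref{eq:entropy}, gives $Cj\log(Pj^2/\eps)\ge(c_0/2-o(1))n_\eps$.
\end{proof}

For functionals, the adapted count can also be identified.

\begin{theorem}[Both optimal counts for functionals]\label{thm:functional}
For every admissible budget $P$,
\[
\log\Lfix(\cF,\eps,P)\sim\log\cN(K,\sqrt2\,\eps),\qquad
\log\Lad(\cF,\eps,P)\sim\log\cM(K,2\eps).
\]
The first quantity is asymptotic to $\alpha\,n_{\sqrt2\eps}$. The second is at most $(\alpha-c_1)\,n_{\sqrt2\eps}$ for small $\eps$, where $c_1>0$ is absolute.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:functional}.
\end{proof}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
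$\log\Lambda$ & Operators $\cG$ & Functionals $\cF$\\
\midrule
Construction of \cite{source} & $\asymp n_\eps^{2+4/\alpha}$ & $\asymp n_\eps^{2+4/\alpha}$\\
Best fixed router & $\sim\alpha\,n_\eps$ & $\sim\alpha\,n_{\sqrt2\eps}$\\
Adapted centers & $\le(\alpha-c_0)\,n_\eps$ & $\sim\log\cM(K,2\eps)\le(\alpha-c_1)\,n_{\sqrt2\eps}$\\
\bottomrule
\end{tabular}
\caption{Expert counts for $\beta>\alpha$ and admissible expert size. Here $n_\eps\asymp\eps^{-d_1/s_1}$.}
\end{table}

The lower bounds for fixed routers all come from one non-asymptotic estimate.

\begin{proposition}[Lower bound for fixed routers]\label{prop:fixed}
Let $S\subseteq K$ be closed and nonempty, let $q,j,P\ge1$ be integers, and let $0<\eps\le\min\{1,a_q'\}/2$. Then
\[
\log\Lfix(\cG_q(S),\eps,P)\ \ge\ \log\cN\Bigl(S,\ (1+1/j)^2\sqrt{1+1/q}\;\eps\Bigr)-Cj\log(Pqj/\eps).
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:fixed}.
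\end{proof}

\section{A Controlled Band-Limited Example}\label{s:example}

On the full Sobolev ball the two optimal counts differ by a power. The setting of \cite{source} also allows closed subsets, and on these the gap can be much larger.

For small $\eps$, let $m(\eps)\asymp\eps^{-1/\alpha}$ be the largest index $m$ with $a_m\ge2\eps$. With $m=m(\eps)$, put $\eta=1/\lceil\sqrt m/\log m\rceil$ and
\[
B_\eps=\bigl\{u\in\operatorname{span}\{\varphi_1,\dots,\varphi_m\}:\ \|u\|\le\sqrt2\,(1+\eta)^3\eps\bigr\}\subseteq K.
\]
Starting from a small $\eps_1$, choose $\eps_{k+1}\le\min\{\eps_k/10,\ e^{-m(\eps_k)}\}$. The set $S=\bigcup_kB_{\eps_k}$ is closed, because the balls are compact and shrink to their common center.

\begin{proposition}[A superpolynomial gap]\label{prop:example}
For every fixed $p\ge p_0$ and all large $k$, at the accuracy $\eps=\eps_k$,
\[
\Lad(\cF(S),\eps,\eps^{-p})\le\exp\bigl(C\log^3(1/\eps)\bigr),\qquad
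\Lfix(\cF(S),\eps,\eps^{-p})\ge\exp\bigl(\eps^{-1/(2\alpha)}\bigr).
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:example}.
\end{proof}

\section{Proof Strategy and Discussion}\label{s:discussion}

When the router is fixed, a target can concentrate its difficulty in any one cell. So no cell can contain a large separated set. We show that such a cell is covered by few balls whose radius is close to the separation divided by $\sqrt2$. This gives Proposition~\ref{prop:fixed}.

The adapted construction starts from balls slightly too large for a constant expert. The troublesome inputs lie near the boundary of each ball, and we sort them by the value of the target. A class that is cheap to cover by caps is diverted to additional centers. The remaining classes pass close to one another, so the Lipschitz condition confines their values to one output ball. The additional centers cost less than the enlargement saved.

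\paragraph{What the two-set lemma contributes.}
Lemma~\ref{lem:twoset} supplies the closeness of the remaining classes. For caps $\{\ip xy\ge\theta\}$, it finds a pair with inner product at least $\theta^{1+o(1)}$, far more than the order $\theta^2$ lost by enlarging the balls. Results of Frankl--R\"odl type \cite{fr,rk,cr,gl} find pairs in two sets of large \emph{measure}, while our sets may be finite. The linear programming bound \cite{dgs,kl} handles finite sets, but it relies on the positivity of a kernel summed over \emph{one} set. We use the same kernels, and control the sum across two sets with Jensen's formula.

\paragraph{Scope of the comparison.}
The results concern existence and give no training procedure or fast center search. The value of $c_0$ produced by the proof is extremely small, and we have not optimized it. The lower bounds need the weight restriction $e^P$, which \cite{source} does not impose. For operators, the optimal adapted constant remains undetermined between parts (ii) and (iii) of Theorem~\ref{thm:main}.

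Some smoothing hypothesis is necessary for constant experts. If $\beta<\alpha$, the map $u\mapsto\sum_{j>j_0}\ip u{\varphi_j}\psi_j$ belongs to $\cG$ for large $j_0$. Constant experts must form an $\eps$-cover of its range, so $\log\Lambda\ge(\alpha-o(1))n_\eps$ by \eqref{eq:entropy}. We do not know whether nonconstant experts restore the gain when $\beta\le\alpha$.

\paragraph{Auxiliary remarks.}
Counting the labelings of a separated set goes back to Kolmogorov and Tikhomirov \cite{kt} and underlies \cite{lanthaler}. Lemma~\ref{lem:jung} quantifies the factor $\sqrt2$ between the separation and Hausdorff measures of noncompactness in Hilbert space \cite{adl}, by an iteration in the style of core-set arguments \cite{bhi}. The construction for functionals combines the Moreau envelope \cite{moreau} with nets of level sets, an idea used for nearest-neighbor compression in \cite{gkn}. Lemma~\ref{lem:power} is the standard lifting of a power diagram \cite{aurenhammer}, and Lemma~\ref{lem:kl} is a crude form of the Kabatiansky--Levenshtein bound \cite{kl}.

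\appendix

\section{Detailed Proofs}

Besides \eqref{eq:entropy} and the lemmas of Appendix~\ref{app:aux}, we use four classical facts.
\begin{itemize}[leftmargin=1.5em]
\item \emph{Kirszbraun} \cite{bl}. A $1$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a $1$-Lipschitz extension to the whole space.
\item \emph{Jung} \cite{routledge}. A subset of a Hilbert space with diameter $d$ lies in a closed ball of radius $d/\sqrt2$.
\item \emph{Rogers} \cite[Theorem 3]{rogers}. For $m\ge9$ and $0<\lambda<1$, a ball in $\rr^m$, and hence any ellipsoid, is covered by $Cm^{5/2}\lambda^{-m}$ translates of its dilate by $\lambda$.
\item \emph{Schoenberg} \cite{schoenberg}. For an integer $n\ge1$, define the Gegenbauer polynomials by
\begin{equation}\label{eq:gegenbauer}
(1-2zt+z^2)^{-n/2}=\sum_{k\ge0}Q_k(t)z^k\qquad(|z|<1,\ |t|\le1).
\end{equation}
For a polynomial $f$, the kernel $f(\ip x{x'})$ is positive semidefinite on the unit sphere of $\rr^{n+2}$ if and only if $f$ is a nonnegative combination of the $Q_k$. In particular $|Q_k(t)|\le Q_k(1)=\binom{n+k-1}{k}$.
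\end{itemize}
We write $\Pi_m$ for the orthogonal projection onto $\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$. Note that $\Pi_mK\subseteq K$ and $\|u-\Pi_mu\|\le a_{m+1}$ for $u\in K$.

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

\begin{lemma}[Jung's theorem for sets of small packing number]\label{lem:jung}
Let $U$ be a subset of a Hilbert space with $\cM(U,\Delta)\le m$. For every integer $j\ge1$,
\[
\cN\bigl(U,\ (1+1/j)\Delta/\sqrt2\bigr)\le(m+1)^j.
\]
\end{lemma}

\begin{proof}
Scale so that $\Delta^2=2$, and put $v_j=2/(j+1)$. We show by induction that $U$ is covered by $(m+1)^j$ balls of squared radius $1+v_j$. This suffices because $1+v_j\le(1+1/j)^2$. For $j=1$, use the balls around a maximal $\Delta$-separated subset.

Let $U'\subseteq U$ lie in a ball with center $c$ and squared radius $1+v_j$. Write $v=v_{j+1}$, and note that $v_j\le v+v^2$. Remove from $U'$ the ball with center $c$ and squared radius $1+v$. The rest is covered by at most $m$ balls of radius $\Delta$ whose centers $y$ belong to the rest, so that $\|y-c\|^2>1+v$. Let $h=v/(1+v)$. If $x\in U'$ and $\|x-y\|\le\Delta$, then
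\begin{align}
\|x-(1-h)c-hy\|^2&=(1-h)\|x-c\|^2+h\|x-y\|^2-h(1-h)\|y-c\|^2\label{eq:convex}\\
&\le\frac{(1+v+v^2)+2v-v}{1+v}=1+v.\notag
\end{align}
Thus $m+1$ balls of squared radius $1+v$ cover $U'$.
\end{proof}

\step{Step 1: Labeling a separated set}
Put
\begin{equation}\label{eq:scales}
\gamma=\frac{\eps}{2j},\qquad r=\eps+2\gamma,\qquad\Delta=r\sqrt{2(1+1/q)}.
\end{equation}
Let $y_0,\dots,y_q$ be the vertices of a regular simplex in $\operatorname{span}\{\psi_1,\dots,\psi_q\}$ with centroid $0$ and $\|y_i\|=r$. Its edges have length $\Delta$, and it lies in $Y$ because $r\le2\eps\le a_q'$.

Let $X\subseteq S$ be $\Delta$-separated. Every labeling $X\to\{y_0,\dots,y_q\}$ is $1$-Lipschitz. By Kirszbraun's theorem and projection onto the simplex, it extends to a member of $\cG_q(S)$. For any $z\in L^2(D_2)$, the average of $\|z-y_i\|^2$ over $i$ is $\|z\|^2+r^2$. So $z$ is within $\eps+\gamma$ of at most $q$ vertices. A single map $X\to L^2(D_2)$ is therefore uniformly within $\eps+\gamma$ of at most $q^{|X|}$ of the $(q+1)^{|X|}$ labelings. If a finite family $\mathcal H$ of maps approximates all labelings within $\eps+\gamma$, it follows that
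\begin{equation}\label{eq:count}
|X|\le\frac{\log|\mathcal H|}{\log(1+1/q)}\le2q\log|\mathcal H|.
\end{equation}

\step{Step 2: Covering the cells}
Suppose that one router with $\Lambda$ cells serves $\cG_q(S)$. By Lemma~\ref{lem:net}, $\NO(P)$ has a uniform $\gamma$-net of size $e^V$, where $V\le CP^3+P\log(1/\gamma)$. If $X$ lies in one cell, a single expert approximates each labeling, so this net can serve as $\mathcal H$. Hence every cell $U$ has $\cM(U,\Delta)\le2qV$. Lemma~\ref{lem:jung} gives
\[
\cN\bigl(S,(1+1/j)\Delta/\sqrt2\bigr)\le\Lambda\,(2qV+1)^j.
\]
Taking logarithms proves the proposition.\qed

\subsection{The Two-Set Lemma}

For small $\theta>0$, put
\[
\ell=\log(1/\theta),\qquad\delta=\ell^{-5},\qquad\xi=\frac{\theta}{8\ell^2}.
\]
Call a subset of the unit sphere $\mathbb S^{n-1}$ \emph{thick} if it carries a finitely supported probability measure $\mu$ with
\begin{equation}\label{eq:thick}
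\mu\{x:\ip xy\ge\theta\}\le e^{-(1-\delta)\theta^2n/2}\qquad\text{for all }y\in\mathbb S^{n-1}.
\end{equation}
Otherwise call it \emph{thin}.

\begin{lemma}[Two-set lemma]\label{lem:twoset}
There is $\theta_0>0$ such that the following hold for $0<\theta<\theta_0$ and $n\ge n_0(\theta)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every thin set is covered by at most $n^2e^{(1-\delta)\theta^2n/2}$ caps $\{x:\ip xy\ge\theta-1/n\}$ with $y\in\mathbb S^{n-1}$.
\item If $A_1$ and $A_2$ are thick, there are $x\in A_1$ and $x'\in A_2$ with $\ip x{x'}>\xi$.
\end{enumerate}
\end{lemma}

In the proof, all inequalities hold once $\theta$ is small and then $n$ is large.

\step{Step 1: Covering a thin set}
Choose a $1/n$-net inside the set, with at most $(3n)^n$ points. The uniform measure on any nonempty subset of the net violates \eqref{eq:thick}. So some cap $\{\ip xy\ge\theta\}$ contains more than a fraction $e^{-(1-\delta)\theta^2n/2}$ of that subset. Removing such caps greedily exhausts the net within $1+n\log(3n)\,e^{(1-\delta)\theta^2n/2}$ steps. Lowering the threshold by $1/n$ covers the original set. This proves (a).

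\step{Step 2: Tail bounds below the threshold}
Let $\mu$ satisfy \eqref{eq:thick}. We claim that for all unit $y$ and $0\le t\le\theta$,
\begin{equation}\label{eq:tail}
\mu\{x:\ t\le\ip xy\le\theta\}\le e^{\delta\theta^2n-t^2n/2}.
\end{equation}
Let $w$ be uniform on the unit sphere of $y^\perp$, and put $y'=(t/\theta)y+\sqrt{1-t^2/\theta^2}\,w$. Fix $x$ in the set on the left of \eqref{eq:tail}. If $\ip xw\ge\sqrt{\theta^2-t^2}$, then $\ip x{y'}\ge\theta$. The component of $x$ in $y^\perp$ has norm at least $\sqrt{1-\theta^2}$, and a coordinate of $w$ has density at least $\frac12(1-v^2)^{n/2}$ at $v\in[-1,1]$. With $a^2=(\theta^2-t^2)/(1-\theta^2)$, integration over $[a,a+1/n]$ gives
\[
\Pr\bigl[\ip x{y'}\ge\theta\bigr]\ge\frac1{2n}\bigl(1-(a+1/n)^2\bigr)^{n/2}\ge e^{-(\theta^2-t^2)n/2-2\theta^4n}.
\]
Now average \eqref{eq:thick} over $y'$. Since $2\theta^2\le\delta/2$, we obtain \eqref{eq:tail}.

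\step{Step 3: A bound on the positive axis}
Let $F(z,t)$ be the function in \eqref{eq:gegenbauer}, and put $\rho=\theta/\ell^2=8\xi$. For $t\le0$ we have $F(\rho,t)\le1$. For $0\le t\le\theta$, the inequality $1-2\rho t+\rho^2\ge1-t^2$ gives $F(\rho,t)\le e^{t^2n/2+\theta^4n}$. Split $[0,\theta]$ into $n$ equal intervals and apply \eqref{eq:tail} at their left endpoints. For every unit $y$, this yields
\begin{equation}\label{eq:real}
\int_{|\ip xy|<\theta}F(\rho,\ip xy)\,d\mu(x)\le1+n\,e^{\delta\theta^2n+\theta^4n+1}\le e^{2\delta\theta^2n}.
\end{equation}

\step{Step 4: Removing large inner products by truncation}
Let $T=\lceil6\rho\theta n\rceil$ and $F_T(z,t)=\sum_{k\le T}Q_k(t)z^k$. If $|t|\le\theta$ and $|z|=2\rho$, then $|1-2zt+z^2|\ge1-5\rho\theta$, so $|F(z,t)|\le e^{3\rho\theta n}$. By Cauchy's estimates,
\[
|F(z,t)-F_T(z,t)|\le2^{-T}e^{3\rho\theta n}\le e^{-\rho\theta n}\qquad(|z|\le\rho,\ |t|\le\theta).
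\]
For all $|t|\le1$ and $|z|\le\rho$, we also have
\[
|F_T(z,t)|\le\binom{n+T}{T}\le\Bigl(\frac{e(n+T)}T\Bigr)^T\le e^{3\ell T}\le e^{21\theta^2n/\ell}\le e^{\theta^2n/8}.
\]
Let $\mu_1,\mu_2$ witness the thickness of $A_1,A_2$. For $i,i'\in\{1,2\}$, define the polynomial
\[
p_{ii'}(z)=\iint F_T(z,\ip x{x'})\,d\mu_i(x)\,d\mu_{i'}(x').
\]
By \eqref{eq:thick} with $y=\pm x'$, the event $|\ip x{x'}|\ge\theta$ has probability at most $e^{-\theta^2n/4}$. Therefore, for $|z|\le\rho$,
\begin{equation}\label{eq:trunc}
\Bigl|p_{ii'}(z)-\iint_{|\ip x{x'}|<\theta}F(z,\ip x{x'})\,d\mu_i\,d\mu_{i'}\Bigr|\le e^{-\rho\theta n}+e^{-\theta^2n/8}\le2e^{-\rho^2n}.
\end{equation}

\step{Step 5: Jensen's formula}
Each kernel $Q_k(\ip x{x'})$ is positive semidefinite on $\mathbb S^{n-1}\subset\mathbb S^{n+1}$. So $p_{11}$ and $p_{22}$ have nonnegative coefficients, and each coefficient of $p_{12}$ is bounded in absolute value by the average of the corresponding two. By \eqref{eq:real} and \eqref{eq:trunc},
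\[
|p_{12}(z)|\le\tfrac12\bigl(p_{11}(\rho)+p_{22}(\rho)\bigr)\le e^{3\delta\theta^2n}\qquad(|z|=\rho).
\]
Suppose that (b) fails, so that $\ip x{x'}\le\rho/8$ on $A_1\times A_2$. For $z=\rho e^{\mathrm i\phi}$ with $|\phi|\le\pi/6$, and for $t\le\rho/8$,
\[
\operatorname{Re}(1-2zt+z^2)=1-2\rho t\cos\phi+\rho^2\cos2\phi\ge1+\rho^2/4.
\]
On this sixth of the circle, \eqref{eq:trunc} gives
\[
|p_{12}(z)|\le(1+\rho^2/4)^{-n/2}+2e^{-\rho^2n}\le e^{-\rho^2n/10}.
\]
Since $p_{12}(0)=1$, Jensen's formula implies
\[
0\le\frac1{2\pi}\int_{-\pi}^{\pi}\log|p_{12}(\rho e^{\mathrm i\phi})|\,d\phi\le3\delta\theta^2n-\frac{\rho^2n}{60}
=\theta^2n\Bigl(\frac3{\ell^5}-\frac1{60\,\ell^4}\Bigr).
\]
This is false for $\ell>180$, which proves (b).\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Steps 1--6 prove (ii). Steps 7 and 8 prove (i) and (iii).

\step{Step 1: Choice of scales}
Fix a sufficiently small absolute constant $\theta$, with $\ell,\delta,\xi$ as in Lemma~\ref{lem:twoset}. Put
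\[
\kappa=\theta^{0.1},\qquad\sigma=\theta^{1.4},\qquad r=\frac{\eps}{1+2\theta^3},\qquad n=\lceil(1+\kappa)n_r\rceil .
\]
The inequalities below hold once $\theta$ is small and then $\eps$ is small, uniformly in $G$. In Steps 1--5 we measure input and output lengths, including the semi-axes, in units of $r$. The target remains $1$-Lipschitz. In these units $a_{n+1}^2\to(1+\kappa)^{-2\alpha}$, so $a_{n+1}^{-2}\ge1+\kappa$ for small $\eps$.

\step{Step 2: A coarse cover}
Take a minimal cover of $K$ by balls of radius $\sqrt{1+\theta^2}$. The \emph{coarse centers} are the points $\sqrt{k/n}\,\Pi_n\bar c$, where $\bar c$ is a center of this cover and $1\le k\le n$. For $u\in K$, let $t(u)=\|u-\Pi_nu\|^2$. We claim that some coarse center $c$ satisfies
\begin{equation}\label{eq:coarse}
\|u-c\|^2\le1+\theta^2-\kappa\,t(u)+2/n.
\end{equation}
Indeed, $\sum_{i>n}(u_i/a_i)^2\ge(1+\kappa)t(u)$. Hence $\Pi_nu\in\sqrt{k/n}\,K$ for some $1\le k\le n$ with $k/n\le1-(1+\kappa)t(u)+1/n$. Scaling and projecting the cover gives a coarse center with $\|u-c\|^2\le(1+\theta^2)k/n+t(u)$. This implies \eqref{eq:coarse}.

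\step{Step 3: Sorting the boundary layer by target value}
For each coarse center $c$, define
\[
U_c=\bigl\{u\in K:\ (1-\sigma)^2\le\|u-c\|^2\le1+2\theta^2-\kappa\,t(u)\bigr\}.
\]
For $u\in U_c$ we have $\kappa t(u)\le2\theta^2+2\sigma\le3\sigma$. Since $\Pi_nc=c$, this gives
\begin{equation}\label{eq:head}
t(u)\le3\theta^{1.3},\qquad\|\Pi_n(u-c)\|^2\ge1-4\theta^{1.3}.
\end{equation}
The \emph{direction} of $u$ is $\Pi_n(u-c)/\|\Pi_n(u-c)\|$, regarded as a point of $\mathbb S^{n-1}$.

Partition $Y$ into $J$ sets $Y_1,\dots,Y_J$ of diameter at most $\theta^3$. Because $\beta>\alpha$, we can take
\[
\log J\le C(\theta^3r)^{-1/\beta}=o(n).
\]
Split $U_c$ into the classes $U_c\cap G^{-1}(Y_i)$. Call a class thick or thin according to its set of directions.

\step{Step 4: One constant serves all thick classes}
We claim that there is $y_c\in Y$ with
\begin{equation}\label{eq:yc}
\|y_c-G(c)\|\le\sigma,\qquad\|G(u)-y_c\|\le1\quad\text{for all $u$ in the thick classes of $U_c$.}
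\end{equation}
If no class is thick, take $y_c=G(c)$. Otherwise, by Lemma~\ref{lem:twoset}(b), any two thick classes contain points $u,u'$ whose directions have inner product greater than $\xi$. By \eqref{eq:head},
\[
\ip{u-c}{u'-c}\ge(1-4\theta^{1.3})\xi-3\theta^{1.3}\ge0.9\,\xi,
\]
and so
\[
\|G(u)-G(u')\|^2\le\|u-u'\|^2\le2+4\theta^2-1.8\,\xi\le2-1.5\,\xi .
\]
The values of $G$ on one class differ by at most $\theta^3$. So the set of all its values on thick classes has squared diameter at most $2-\xi$. By Jung's theorem, this set lies in a ball with squared radius $1-\xi/2$ and some center $z$. After projecting onto $Y$, we may assume $z\in Y$.

We move only a short way from $G(c)$ towards $z$. Put
\[
d=\|z-G(c)\|,\qquad h=\frac{4\theta^2}{\xi+d^2}\le\frac12,\qquad y_c=(1-h)G(c)+hz .
\]
Then $\|y_c-G(c)\|=hd\le2\theta^2/\sqrt\xi=4\sqrt2\,\ell\,\theta^{1.5}\le\sigma$. For $u$ in a thick class, the identity \eqref{eq:convex} gives
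\[
\|G(u)-y_c\|^2\le(1-h)(1+2\theta^2)+h(1-\xi/2)-h(1-h)d^2\le1+2\theta^2-\frac{h(\xi+d^2)}2=1.
\]
This proves \eqref{eq:yc}.

\step{Step 5: Diverting the thin classes}
For each thin class of $U_c$, cover its directions by caps as in Lemma~\ref{lem:twoset}(a). For each cap with pole $y$, add a \emph{satellite center} $c'=c+\theta y$. Assign scores and outputs as follows:
\[
\begin{array}{lll}
\text{coarse center }c: & \text{score }\|u-c\|^2-\theta^2+\theta^3, & \text{output }y_c;\\[2pt]
\text{satellite }c': & \text{score }\|u-c'\|^2, & \text{output }G(c').
\end{array}
\]
By Lemma~\ref{lem:power}, a nearest-center router with the same number of centers selects, for each $u\in K$, an index whose score is within $\theta^4$ of the minimum. By \eqref{eq:coarse}, the selected score is at most
\begin{equation}\label{eq:score}
1-\kappa t(u)+\theta^3+2/n+\theta^4\le1+2\theta^3-\kappa t(u).
\end{equation}
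If a satellite $c'$ is selected, then $\|G(u)-G(c')\|\le\sqrt{1+2\theta^3}\le1+\theta^3$.

Suppose that a coarse center $c$ is selected. By \eqref{eq:score}, $\|u-c\|^2\le1+2\theta^2-\kappa t(u)$. If $\|u-c\|\le1-\sigma$, the first bound in \eqref{eq:yc} gives $\|G(u)-y_c\|\le1$. Otherwise $u\in U_c$. If $u$ were in a thin class, then \eqref{eq:head} would give a pole $y$ with
\[
\ip{u-c}{y}\ge(1-4\theta^{1.3})(\theta-1/n)\ge\theta-5\theta^{2.3}.
\]
The satellite $c+\theta y$ would have score at most $\|u-c\|^2-\theta^2+10\theta^{3.3}$. This is smaller than the score of $c$ by more than $\theta^4$, a contradiction. So $u$ is in a thick class, and \eqref{eq:yc} again gives $\|G(u)-y_c\|\le1$.

\step{Step 6: Error and expert count}
Return to the original units. All outputs lie in $Y$. Truncating them at a rank $N=\mathcal O(\eps^{-1/\beta})$ with $a'_{N+1}\le\theta^3r$ gives constant experts with total error at most $(1+2\theta^3)r=\eps$. The number of centers satisfies
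\[
\Lambda\le n\,\cN\bigl(K,\sqrt{1+\theta^2}\,r\bigr)\Bigl(1+Jn^2e^{(1-\delta)\theta^2n/2}\Bigr).
\]
For $\alpha>1$ we have $\alpha(1+\theta^2)^{-1/(2\alpha)}\le\alpha-\theta^2/2+\theta^4$. By \eqref{eq:entropy},
\[
\frac{\log\Lambda}{n_r}\le\alpha-\frac{\theta^2}2+\theta^4+\frac{(1-\delta)(1+\kappa)\theta^2}2+o(1)\le\alpha-\frac{\delta\theta^2}3,
\]
since $\kappa$ and $\theta^2$ are much smaller than $\delta$. Finally, $n_\eps\le n_r\le(1+2\theta^3/\alpha)n_\eps$. This proves (ii) with $c_0=\delta\theta^2/4$.

\step{Step 7: The fixed-router count}
For the lower bound in (i), apply Proposition~\ref{prop:fixed} with $q=j$. Let $\eps\to0$ and then $j\to\infty$, using \eqref{eq:entropy} and $\log P=o(n_\eps)$. For the upper bound, route to the nearest center $c$ of a minimal cover of radius $(1-\eta)\eps$. As the expert, use $G(c)$ truncated with error $\eta\eps$. Let $\eps\to0$ and then $\eta\to0$.

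\step{Step 8: The lower bound for adapted routers}
Fix $q$ and $j$, and use $\gamma,\Delta$ from \eqref{eq:scales} and $V$ from Step 2 of Appendix~\ref{app:fixed}. Choose $m=\mathcal O(n_\eps)$ with $a_{m+1}\le\gamma$. Projecting a largest $(\Delta+2\gamma)$-separated subset of $K$ gives a $\Delta$-separated set $X\subseteq\Pi_mK$ of size $M=\cM(K,\Delta+2\gamma)$.

For $x\in X$, the difference $\|x-c_i\|^2-\|x-c_k\|^2$ is linear in the $\Lambda(m+1)$ real numbers $(\Pi_mc_i,\|c_i\|^2)_{i\le\Lambda}$. A family of $h$ linear forms on $\rr^d$ has at most $\sum_{i\le d}2^i\binom hi\le(2h+1)^d$ sign patterns. So nearest-center routers induce at most $(2M\Lambda^2+1)^{\Lambda(m+1)}$ maps on $X$. Replace each expert by an element of the $\gamma$-net. For $\Lambda=\Lad(\cG_q,\eps,P)$, inequality \eqref{eq:count} now gives
\[
M\le2q\Lambda\bigl(V+(m+1)\log(2M\Lambda^2+1)\bigr).
\]
We have $\log M=\mathcal O(n_\eps)$ and $\log V=o(n_\eps)$. Either $\Lambda\ge M$, or the bracket is $e^{o(n_\eps)}$. In both cases,
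\begin{equation}\label{eq:adlower}
\log\Lad(\cG_q,\eps,P)\ge\log\cM(K,\Delta+2\gamma)-o(n_\eps).
\end{equation}
With $q=j$ we have $\Delta+2\gamma\le(1+3/j)\sqrt2\,\eps$. Letting $j\to\infty$ and using Lemma~\ref{lem:regular} gives the first inequality in (iii). The second follows from $\cM\ge\cN$ and \eqref{eq:entropy}.\qed

\subsection{Proof of Theorem~\ref{thm:functional}}\label{app:functional}

Let $0<\eta\le1/2$ and $0<\eps\le1/2$. In Steps 1--3, put $\Delta=2(1-\eta)\eps$ and $\gamma=\eta\eps/3$.

\step{Step 1: An envelope of paraboloids}
Let $S\subseteq K$ be closed, $f\in\cF(S)$, and $U\subseteq S$. Split $U$ into at most $C/\gamma$ sets, on each of which $f$ varies by at most $\gamma$. Choose a maximal $\Delta$-separated subset of each. This gives points $x_1,\dots,x_m$ with $m\le(C/\gamma)\cM(U,\Delta)$. Define
\[
g_i(u)=f(x_i)+\frac{\|u-x_i\|^2}{2\Delta}.
\]
Since $t^2/(2\Delta)-t\ge-\Delta/2$, each $g_i$ is at least $f-\Delta/2$ on $S$. Every $u\in U$ is within $\Delta$ of some $x_i$ with $f(x_i)\le f(u)+\gamma$. Thus
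\begin{equation}\label{eq:envelope}
f(u)-\Delta/2\le\min_ig_i(u)\le f(u)+\Delta/2+\gamma\qquad(u\in U).
\end{equation}

\step{Step 2: An adapted router computes the minimum}
Take $U=S$. Minimizing $g_i(u)$ is the same as minimizing $\|u-x_i\|^2+2\Delta f(x_i)$. By Lemma~\ref{lem:power}, a nearest-center router selects an index with $g_i(u)\le\min_kg_k(u)+\gamma$. By Lemma~\ref{lem:realize}, expert $i$ can compute $g_i$ within $\gamma$. By \eqref{eq:envelope}, the error is at most $\Delta/2+3\gamma=\eps$. Hence
\begin{equation}\label{eq:adupper}
\Lad(\cF(S),\eps,P)\le\frac C{\eta\eps}\,\cM\bigl(S,2(1-\eta)\eps\bigr)\qquad\text{whenever }P\ge C(\eta\eps)^{-p_1}.
\end{equation}
For $S=K$, combine \eqref{eq:adupper} with \eqref{eq:adlower} for $q=1$. Letting $\eta\to0$ and $j\to\infty$, Lemma~\ref{lem:regular} gives $\log\Lad(\cF,\eps,P)\sim\log\cM(K,2\eps)$.

\step{Step 3: With a fixed router, the expert computes the minimum}
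Route to the nearest center of a minimal cover of $K$ of radius $\rho=(1-\eta)\Delta/\sqrt2$. If a cell $U$ contains $k$ points that are $\Delta$-separated, summing their squared pairwise distances gives Rankin's inequality $k(k-1)\Delta^2\le2k^2\rho^2$ \cite{rankin}. Thus $\cM(U,\Delta)\le1/\eta$, and the envelope \eqref{eq:envelope} on $U$ has at most $C/(\eta\gamma)$ terms. By Lemma~\ref{lem:realize}, one expert in $\NO(\eps^{-p_0})$ computes it within $\gamma$, when $\eta$ is fixed and $\eps$ is small. Therefore
\[
\Lfix(\cF,\eps,P)\le\cN\bigl(K,\sqrt2(1-\eta)^2\eps\bigr).
\]
Proposition~\ref{prop:fixed} with $q=1$ gives the matching lower bound, after letting $\eta\to0$ and $j\to\infty$.

\step{Step 4: The strict gap}
Put $r=\sqrt2\,\eps$ and fix $\eta\le1/30$. Cover $K$ by a minimal family of balls of radius $(1+\eta)r$. Let $m$ be least with $a_{m+1}\le\sqrt\eta\,\eps$, so that $m\le2\eta^{-1/2}n_r$ for small $\eps$. After applying $\Pi_m$, a $2\eps$-separated subset of $K$ has squared distances greater than
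\[
2r^2(1-\eta)\ge2(1+\eta)^2r^2(1-3\eta).
\]
Apply Lemma~\ref{lem:kl} with $\tau=3\eta$ in each projected ball. Since $\alpha(1+\eta)^{-1/\alpha}\le\alpha-\eta+\eta^2$, we get
\[
\log\cM(K,2\eps)\le\bigl(\alpha-\eta+\eta^2+C'\eta^{3/2}\log(1/\eta)+o(1)\bigr)n_r
\]
with an absolute constant $C'$. A small absolute $\eta$ gives the claim with $c_1=\eta/2$.\qed

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}

Let $\eps=\eps_k$, with $m$ and $\eta\sim(\log m)/\sqrt m$ as in Section~\ref{s:example}.

\step{Step 1: Fixed routers}
Comparing volumes in $\rr^m$ gives $\cN(S,\sqrt2(1+\eta)^2\eps)\ge(1+\eta)^m$. Proposition~\ref{prop:fixed} with $q=1$ and $j=1/\eta$ yields
\[
\log\Lfix(\cF(S),\eps,\eps^{-p})\ge(1-o(1))\sqrt m\log m-\mathcal O(\sqrt m).
\]
This exceeds $\eps^{-1/(2\alpha)}$ for large $k$.

\step{Step 2: Adapted routers}
Put $\Delta=2(1-\eta)\eps$. Since $(1-\eta)^2(1+\eta)^{-6}\ge1-8\eta$, Lemma~\ref{lem:kl} with $\tau=8\eta$ gives $\log\cM(B_\eps,\Delta)\le C\log^3m$. The union of the later balls has diameter less than $\Delta$. The earlier balls lie in a bounded part of a subspace of dimension at most $\log(1/\eps)$, so their union has packing number at most $(C/\eps)^{\log(1/\eps)}$. Hence $\log\cM(S,\Delta)\le C\log^3(1/\eps)$. Finally $\eta\ge\eps$ for large $k$, so \eqref{eq:adupper} applies with $P=\eps^{-p}$.\qed

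\section{Additional Material}\label{app:aux}

This appendix proves the routine facts about experts, routers, and packings used above.

\begin{lemma}[Entropy of the expert class]\label{lem:net}
For $0<\gamma\le1$, the class $\NO(P)$ has a $\gamma$-net, in the uniform norm on $K$, of size at most $\exp(CP^3+P\log(1/\gamma))$.
\end{lemma}

\begin{proof}
There are at most $e^{CP}$ choices of rank and layer widths. Fix one. There are at most $P$ affine layers, and each linear part has operator norm at most $Pe^P$ between the relevant $L^2$ spaces. The activations are $1$-Lipschitz and vanish at $0$. So all hidden states have norm at most $e^{CP^2}$ on $K$. Changing one layer at a time shows that perturbing every parameter by at most $\tau$ changes the output by at most $\tau e^{CP^2}$. A grid of mesh $\gamma e^{-CP^2}$ in $[-e^P,e^P]^P$ gives the net.
\end{proof}

\begin{lemma}[Realizing an envelope]\label{lem:realize}
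There is an absolute constant $p_1\ge1$ with the following property. Let $0<\gamma\le\Delta\le1$, $x_1,\dots,x_m\in K$, and $|v_i|\le a_1'$. Then the functional
\[
u\mapsto\min_{i\le m}\Bigl(v_i+\frac{\|u-x_i\|^2}{2\Delta}\Bigr)
\]
is uniformly within $\gamma$ on $K$ of an expert in $\NO(P)$ with $P\le C(m/\gamma)^{p_1}$.
\end{lemma}

\begin{proof}
Choose $N\le C/\gamma$ with $a_{N+1}\le\gamma/2$. Replacing $u-x_i$ by $\Pi_N(u-x_i)$ costs at most $\gamma/2$. The result is $\|\Pi_Nu\|^2/(2\Delta)$ plus a minimum of $m$ affine functions of $\Pi_Nu$. Since $\psi_1\equiv1$, the first nonlocal map can place the coordinates of $\Pi_Nu$ in spatially constant channels, and the last can read off a constant channel. It remains to build an ordinary $\tanh$ network.

We use the standard approximations, as $h\to0$,
\[
t\approx\frac{\tanh(ht)}h,\qquad
t^2\approx\frac{\tanh(1+ht)+\tanh(1-ht)-2\tanh1}{h^2\tanh''(1)},\qquad
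|t|\approx t\tanh(t/h).
\]
Products are formed from squares by polarization. On $[-B,B]$, these give constant-size networks for the identity, the square, and $\min\{a,b\}=(a+b-|a-b|)/2$, with error $\tau$ and weights polynomial in $B/\tau$. Use $N$ squares and a binary tree of minima. The width is $\mathcal O(N+m)$ and the depth is $\mathcal O(1+\log m)$. All intermediate values and error amplification factors are polynomial in $m/\gamma$, so polynomially bounded weights give error $\gamma/2$.
\end{proof}

We take $p_0=2p_1+1$.

\begin{lemma}[Weighted routing is nearest-center routing]\label{lem:power}
Let $c_1,\dots,c_\Lambda\in L^2(D_1)$, $w_1,\dots,w_\Lambda\in\rr$, and $\tau>0$. There are centers $\hat c_i$ such that, for every $u\in K$, any index minimizing $\|u-\hat c_i\|$ minimizes $\|u-c_i\|^2+w_i$ up to an additive error $\tau$. The $\hat c_i$ may be taken to be ReLU networks.
\end{lemma}

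\begin{proof}
After adding a constant, assume $w_i\ge0$. Put $\hat c_i=c_i+\sqrt{w_i}\,\varphi_m$. Then
\[
\|u-\hat c_i\|^2=\|u-c_i\|^2+w_i-2\sqrt{w_i}\,\ip{u-c_i}{\varphi_m}.
\]
For large $m$, the last term has absolute value less than $\tau/4$ for all $i$ and all $u\in K$. ReLU networks are dense in $L^2(D_1)$ and $K$ is bounded. So the $\hat c_i$ can be replaced by networks while changing each squared distance by less than $\tau/4$.
\end{proof}

\begin{lemma}[Packings just above the critical radius]\label{lem:kl}
Let $B\subset\rr^m$ be a ball of radius $\rho$, let $m^{-1/2}\le\tau\le1/10$, and let $\Delta^2\ge2\rho^2(1-\tau)$. Then $\log\cM(B,\Delta)\le C'm\tau^2\log(1/\tau)$ for an absolute constant $C'$.
\end{lemma}

\begin{proof}
Center $B$ at $0$. The map $x\mapsto(x,\sqrt{\rho^2-\|x\|^2})/\rho$ sends a $\Delta$-separated set to a set $X\subset\mathbb S^m$ with pairwise inner products at most $\tau$. Let $q_k$ be the Gegenbauer polynomials of $\mathbb S^m$, orthonormal for the law of one coordinate. They satisfy $q_k(1)^2\le\binom{m+k}k$ and
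\[
tq_k=\lambda_{k+1}q_{k+1}+\lambda_kq_{k-1},\qquad\lambda_k^2=\frac{k(k+m-2)}{(2k+m-1)(2k+m-3)}.
\]
Take $k=\lceil16m\tau^2\rceil\le m/2$, so that $\lambda_k\ge\sqrt{k/(4m)}\ge2\tau$. For $g=q_{k-1}+q_k$,
\[
(t-\tau)g=(\lambda_k-\tau)g+\lambda_{k+1}q_{k+1}+\lambda_{k-1}q_{k-2}.
\]
So $f=(t-\tau)g^2$ defines a product of positive semidefinite kernels, and its Gegenbauer coefficients are nonnegative. The constant coefficient is $f_0=2(\lambda_k-\tau)\ge2\tau$, and $f\le0$ on $[-1,\tau]$. Hence
\[
f_0|X|^2\le\sum_{x,x'\in X}f(\ip x{x'})\le|X|f(1).
\]
This gives $|X|\le2\tau^{-1}\binom{m+k}k$, which implies the claim.
\end{proof}

\begin{lemma}[Continuity of the packing exponent]\label{lem:regular}
For $0<\eta\le1/8$,
\[
\limsup_{\Delta\to0}\frac1{n_\Delta}\log\frac{\cM(K,(1-\eta)\Delta)}{\cM(K,(1+\eta)\Delta)}\le C\sqrt\eta .
\]
\end{lemma}

\begin{proof}
Let $m$ be least with $a_{m+1}\le\sqrt\eta\,\Delta$, so that $m\le2\eta^{-1/2}n_\Delta$ for small $\Delta$. Since $(1-\eta)^2-4\eta\ge(1-4\eta)^2$, the projection $\Pi_m$ maps a $(1-\eta)\Delta$-separated subset of $K$ injectively onto a $(1-4\eta)\Delta$-separated subset of $\Pi_mK$. Put $\lambda=(1-4\eta)/(1+\eta)$. By Rogers' theorem, $\Pi_mK$ is covered by $Cm^{5/2}\lambda^{-m}$ translates of $\lambda\Pi_mK$. After rescaling, each translate is seen to contain at most $\cM(K,(1+\eta)\Delta)$ of the projected points. Finally, $m\log(1/\lambda)\le C\sqrt\eta\,n_\Delta$.
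\end{proof}

\end{document}
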